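# Iterative Projections on Manifolds: A Short Proof of Global Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shah and Chandrasekaran showed that Manifold Iterative Projection recovers every signal on a manifold at a geometric rate, provided the measurement operator has restricted isometry constant below 1/3. We derive this theorem from a single chain of two inequalities, with the same hypothesis, step size and rate. The proof uses no cost function, majorizer or auxiliary lemma. The same chain handles noise, inexact projections and moving signals. We also correct the term for the initial error in the published iteration count, and show by example that the correction is needed.**

## I. Introduction

A signal with few degrees of freedom can often be identified from far fewer linear measurements than it has coordinates. When the signal lies on a known manifold, a natural method is to alternate a gradient step on the measurement error with a projection onto the manifold. Shah and Chandrasekaran [11] call this method Manifold Iterative Projection (MIP). Their main theorem [11, Theorem 2] states that it converges globally, despite the nonconvex constraint, if the measurements nearly preserve distances on the manifold.

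This paper contributes (a) a short proof of that theorem, (b) robustness and tracking bounds from the same argument, and (c) small examples that mark the limits of what can be claimed. The idea is to place the origin at the unknown signal. The gradient step then becomes a symmetric linear map $B$, and two consecutive errors $u,v$ satisfy

$$\|v\|^2\le 2v^TBu\le u^TBu+v^TBv .$$

The first inequality is the projection step, and the second is the upper isometry bound for $u-v$. Cancelling $\|v\|^2$ and applying the lower isometry bound gives the theorem.

The analysis in [11] descends from work of Garg and Khandekar [6] on sparse vectors and of Jain, Meka and Dhillon [9] on low-rank matrices. Related results for general sets appear in [2], [3], [7]. That analysis expands the least-squares cost about the current iterate and majorizes it by a second function. It then completes a square to identify the minimizer of the majorizer, and expands the cost once more. The shortest versions we know, [8, Theorem 3.3] and [12], dispense with the explicit majorizer. They still expand the cost about the current iterate and then eliminate the gradient terms. We use the same three facts as these proofs, namely the nearest-point property and the two isometry bounds, and we reach the same one-step estimate. The simplification is that none of the intermediate constructions is needed.

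The first inequality in our chain comes from Foucart's analysis of hard thresholding [5]. He bounds the cross term $v^TBu$ using near-isometry on a subspace containing both $u$ and $v$, which the hypothesis of [11] does not supply. Traonmilin, Aujol and Guennec [13] also have a very short argument, but they assume that $\|Bu\|$ itself is small, which is again a stronger requirement. Our second inequality avoids both assumptions, because $u-v$ is itself a difference of two points of the manifold. The quadratic form of $B$ is familiar from the surrogate functionals of [4].

Section II fixes notation and Section III states the results. Section IV gives the examples, and Section V contains the proofs. The proof of the main theorem, in Section V-A, uses only Definition 1 and the algorithm.

## II. Preliminaries

Let $\mathcal M\subseteq\mathbb R^n$ be a nonempty closed set, for instance a compact submanifold. We write $\mathcal P_{\mathcal M}(z)$ for any point of $\mathcal M$ nearest to $z$ in the Euclidean norm. An unknown $x^*\in\mathcal M$ is observed through a matrix $A\in\mathbb R^{m\times n}$.

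*Definition 1:* The matrix $A$ has the *restricted isometry property* on $\mathcal M$ with constant $\delta\in[0,1)$ if

$$(1-\delta)\|x-x'\|^2\le\|A(x-x')\|^2\le(1+\delta)\|x-x'\|^2\quad\text{for all }x,x'\in\mathcal M. \tag{1}$$

Suitably scaled random projections have this property on compact smooth manifolds [1], although we shall not use that fact. Throughout, we set

$$\eta=\frac1{1+\delta},\qquad \rho=\frac{1+\delta}{1-\delta}-1=\frac{2\delta}{1-\delta}.$$

Thus $\rho<1$ exactly when $\delta<1/3$.

## III. Main Results

We state the basic recovery theorem first, followed by its three variants. In all four theorems, $A$ satisfies (1) with $\delta<1/3$.

### A. Recovery from Exact Measurements

**Algorithm: MIP** [11]

---

0. Choose any $x_0\in\mathcal M$. (In [11], $x_0=\mathcal P_{\mathcal M}(0)$.)

For $k=0,1,2,\dots$:

1. $z_{k+1}=x_k-\eta A^T(Ax_k-y)$
2. $x_{k+1}=\mathcal P_{\mathcal M}(z_{k+1})$

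---

*Theorem 1:* Let $x^*\in\mathcal M$ and $y=Ax^*$. For every $T\ge0$, the iterates of MIP satisfy

$$(1-\delta)\|x_T-x^*\|^2\le\|Ax_T-y\|^2\le\rho^T\|Ax_0-y\|^2. \tag{2}$$

In particular $x_T\to x^*$. Given $\epsilon>0$, we have $\|x_T-x^*\|^2\le\frac{\epsilon}{1-\delta}$ and $\|Ax_T-y\|^2\le\epsilon$ as soon as

$$T\ge\left\lceil\frac{1}{\log\frac{1-\delta}{2\delta}}\,\log\frac{\|Ax_0-y\|^2}{\epsilon}\right\rceil. \tag{3}$$

(If $\delta=0$, one iteration is exact. If $Ax_0=y$, none is needed.)

*Remark.* This is Theorem 2 of [11], with an arbitrary starting point and one necessary correction. The count printed there has $\|y\|^2/2$ in place of $\|Ax_0-y\|^2$. If $0\in\mathcal M$, then $\mathcal P_{\mathcal M}(0)=0$, and (2) shows that the printed count achieves $\frac12\|Ax_T-y\|^2\le\epsilon$. Read literally, however, the printed claim is false. Section IV-A shows that $\|y\|$ cannot replace the initial residual when $0\notin\mathcal M$. Section IV-B shows that the factor $1/2$ fails even when $0\in\mathcal M$.

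### B. Recovery from Noisy Measurements

*Theorem 2:* Let $x^*\in\mathcal M$ and $y=Ax^*+e$. Put $C=\frac{1+\delta}{1-3\delta}$ and $D=\frac{4\delta}{1+\delta}<1$. The iterates of MIP satisfy

$$(1-\delta)\|x_T-x^*\|^2\le\|A(x_T-x^*)\|^2\le D^T\|A(x_0-x^*)\|^2+(C+1)^2\|e\|^2 .$$

*Remark.* Theorem 3 of [11] has the noise coefficient $C^2/2$, which is too small. For $\mathcal M=\mathbb R$, $A=1$, $\delta=0$, $x_0=0$ and $x^*=e=1$, every iterate has squared error $1$, whereas $C^2\|e\|^2/2=1/2$.

### C. Inexact Projections

*Definition 2:* A point $x\in\mathcal M$ is an *$\epsilon_P$-approximate projection* of $z$ if $\|x-z\|^2\le\|\mathcal P_{\mathcal M}(z)-z\|^2+\epsilon_P$.

*Theorem 3:* Let $x^*\in\mathcal M$ and $y=Ax^*$, and run MIP with $\epsilon_P$-approximate projections. Then

$$(1-\delta)\|x_T-x^*\|^2\le\|Ax_T-y\|^2\le\rho^T\|Ax_0-y\|^2+\frac{(1+\delta)(1-\delta)}{1-3\delta}\,\epsilon_P .$$

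The rate and the limiting error agree with [11, Theorem 4].

### D. Tracking a Moving Signal

Suppose now that the signal $x_t^*\in\mathcal M$ varies with time. As in [11], the estimate $x_{t+1}$ is obtained from $x_t$ by one step of MIP with data $y_t=Ax_t^*$.

*Theorem 4:* If $\|x_{t+1}^*-x_t^*\|^2\le\epsilon_\tau$ for all $t$, then

$$\|x_T-x_T^*\|\le\rho^{T/2}\|x_0-x_0^*\|+\frac{\sqrt{\epsilon_\tau}}{1-\sqrt\rho}.$$

*Remark.* Theorem 5 of [11] assumes $\delta<1/5$, whereas $\delta<1/3$ suffices here. It announces the limiting squared error $\epsilon_\tau'=\frac{1-\delta^2}{1-5\delta}\epsilon_\tau$, which Section IV-B shows can be exceeded. For $\delta<1/5$ our limiting squared error is at most $2\epsilon_\tau'$, since

$$2(1-\sqrt\rho)^2=1-2\rho+(1-2\sqrt\rho)^2\ge\frac{1-5\delta}{1-\delta}.$$

## IV. Stylized Examples

The first two examples justify the corrections above, and the third shows that the threshold $1/3$ cannot be raised. Each uses $x_0=\mathcal P_{\mathcal M}(0)$. Note that the count printed in [11, Theorem 2] equals $1$ when $\epsilon=\rho\|y\|^2/2$.

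The finite sets below are compact manifolds of dimension zero. For examples of positive dimension, replace $\mathcal M$, $A$ and $x^*$ by $\mathcal M\times\mathbb R$, $A\oplus1$ and $(x^*,0)$.

### A. A Line Missing the Origin

Fix $0<\delta<1/3$ and $\gamma>0$, and let

$$\mathcal M=\{(s,1):s\in\mathbb R\},\qquad A(s,t)=\sqrt{1-\delta}\,(s-t),\qquad x^*=(1+\gamma,1).$$

Then (1) holds, $x_0=(0,1)$ and $y=\gamma\sqrt{1-\delta}$. Each iteration multiplies the error by $1-\eta(1-\delta)=2\delta\eta$, so

$$\|x_T-x^*\|=(1+\gamma)(2\delta\eta)^T.$$

Take $\epsilon=\rho\|y\|^2/2$ and let $\gamma\to0$. Then $\epsilon\to0$, but the error after any fixed number of steps stays bounded away from zero. Hence no count depending only on $\delta$ and $\|y\|^2/\epsilon$ is valid.

### B. A Triangle with a Vertex at the Origin

Let $\delta=1/49$, so that $\rho=1/24$ and $\eta(1-\delta)=24/25$. Let $\mathcal M=\{a,b,c\}\subset\mathbb R^2$, where

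$$a=0,\qquad\|a-c\|=10,\qquad\|b-c\|=2,\qquad\|a-b\|=11 .$$

Choose a linear map $A$ that scales the two sides at $c$ by $\sqrt{1-\delta}$ and the third side by $\sqrt{1+\delta}$. The image triangle exists because $8<11\sqrt{25/24}<12$, and (1) holds by construction.

Take $x^*=c$, and note that $x_0=a$. Put $u=a-c$, $v=b-c$ and $B=I-\eta A^TA$. Since $(u-v)^TB(u-v)=0$,

$$2v^TBu=u^TBu+v^TBv=\frac{100+4}{25}>\|v\|^2 .$$

So $z_1=c+Bu$ is strictly closer to $b$ than to $c$. Theorem 1 excludes $x_1=a$, and therefore $x_1=b$. It follows that $\|Ax_1-y\|^2=\|y\|^2/25$. This is close to our bound $\|y\|^2/24$, and it exceeds the value $\|y\|^2/48$ promised by the printed count.

For tracking, let $x_t^*=c$ for even $t$ and $x_t^*=a$ for odd $t$, so that $\epsilon_\tau=100$. Again $x_1=b$. Inequality (7) below gives $\|x_2-a\|\le11/\sqrt{24}<10$, so $x_2=a$ and the pattern repeats. The squared error is $121$ at every odd time, while $\epsilon_\tau'<112$.

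### C. A Triangle Beyond the Threshold

Let $1/3<\delta<1$, so that $\rho>1$, and let

$$\mathcal M=\{(-1,0),(1,0),(0,\sqrt\rho)\},\qquad A(s,t)=\sqrt{1+\delta}\,s,\qquad x^*=(0,\sqrt\rho).$$

Property (1) holds because $(1+\delta)/(1+\rho)=1-\delta$. Every point $(s,0)$ projects to one of $(\pm1,0)$, since $(|s|-1)^2<s^2+\rho$. All gradient steps are horizontal. The iterates therefore never reach $x^*$, whatever step sizes are used. A related obstruction for sparse thresholding with a fixed step is given in [10, Theorem 2].

## V. Proofs

### A. The Main Theorem

*Proof of Theorem 1:* Put $u=x_k-x^*$, $v=x_{k+1}-x^*$ and $B=I-\eta A^TA$, so that $z_{k+1}-x^*=Bu$.

The point $x_{k+1}$ is at least as close to $z_{k+1}$ as $x^*$ is, so $\|v-Bu\|^2\le\|Bu\|^2$. The upper bound in (1), applied to $x_k$ and $x_{k+1}$, says that $(u-v)^TB(u-v)\ge0$. Expanded, these two inequalities read

$$\|v\|^2\le 2v^TBu\le u^TBu+v^TBv. \tag{4}$$

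The right side equals $\|u\|^2-\eta\|Au\|^2+\|v\|^2-\eta\|Av\|^2$. Cancel $\|v\|^2$, divide by $\eta$, and apply the lower bound in (1) to $u$:

$$\|Av\|^2\le(1+\delta)\|u\|^2-\|Au\|^2\le\rho\|Au\|^2. \tag{5}$$

Iterating gives the second inequality in (2), and the first is part of (1). Taking logarithms gives (3). ■

### B. The Variants

Suppose that $y=Ax^*+e$ and that the projections are $\epsilon_P$-approximate. Then $z_{k+1}-x^*=Bu+\eta A^Te$, and the first inequality in (4) becomes

$$\|v\|^2\le2v^TBu+2\eta\,e^TAv+\epsilon_P .$$

The second inequality in (4) is unchanged. Hence (5) becomes

$$\|Av\|^2\le\rho\|Au\|^2+2e^TAv+(1+\delta)\epsilon_P. \tag{6}$$

*Proof of Theorem 2:* Put $L=2\|e\|/(1-\rho)=(C+1)\|e\|$. Then

$$2e^TAv\le(1-\rho)L\|Av\|\le\tfrac{1-\rho}{2}\left(L^2+\|Av\|^2\right).$$

Insert this in (6) with $\epsilon_P=0$. Since $2\rho/(1+\rho)=D$, we obtain $\|Av\|^2\le D\|Au\|^2+(1-D)L^2$. Iterate and apply (1). ■

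*Proof of Theorem 3:* Iterate (6) with $e=0$, use $\sum_{j\ge0}\rho^j=\frac{1-\delta}{1-3\delta}$, and apply (1). ■

*Proof of Theorem 4:* In the first inequality of (5), bound both $\|Au\|^2$ and $\|Av\|^2$ from below by (1). This gives $(1-\delta)\|v\|^2\le2\delta\|u\|^2$, that is,

$$\|v\|\le\sqrt\rho\,\|u\|. \tag{7}$$

Applying (7) with $x^*=x_t^*$, followed by the triangle inequality, yields

$$\|x_{t+1}-x_{t+1}^*\|\le\sqrt\rho\,\|x_t-x_t^*\|+\sqrt{\epsilon_\tau}.$$

Iterate and sum the geometric series. ■
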